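# Expedient and Monotone Learning in Changing Environments

Claude

*Autonomous unpublished manuscript*

**Abstract**

Börgers, Morales and Sarin motivate absolute expediency and monotonicity by a decision maker whose environment may change. We determine, up to logarithmic factors, how well rules with these properties can follow such changes. There are a fixed number $n$ of strategies, at most $K\ge2$ stationary spells, and $T\ge nK$ dates. Rules have unlimited memory, need not be continuous in their state, and may be tuned to the parameters of the problem. Unrestricted rules can keep regret to about $\sqrt{KT}$. For absolutely expedient rules the minimax regret is $K^{1/3}T^{2/3}$. If the best and worst expected payoffs always differ by at least a given $\gamma\le1/4$, it is the smaller of this and $\sqrt{KT/\gamma}$. For monotone rules with $n\ge3$ it remains $K^{1/3}T^{2/3}$. In particular, an absolutely expedient learner can gain from having a strategy which always pays nothing.

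## 1 Introduction

A supplier who was unreliable last year may be the best one this year. A buyer will only find this out if he still places some orders with that supplier, and places more of them when the supplier starts to look competitive. How much does he lose if he never accepts an adjustment which could lower his expected payoff?

Börgers, Morales and Sarin (2001, 2004), henceforth BMS, study two versions of this requirement. An *absolutely expedient* rule raises the expected payoff from one date to the next in every environment in which there is something to learn. A *monotone* rule raises the expected probability of the best strategies. BMS defend these short run criteria on the ground that the environment may change from time to time. They also show that absolute expediency is the weaker property. It permits *cross-positive* rules, under which a high payoff from one strategy makes another strategy more likely.

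We ask how far the one-period guarantees of BMS can be strengthened when the environment does change. Performance is measured by regret, the expected payoff lost relative to playing a best strategy at each date. Fix the number $n$ of strategies. Suppose that there are at most $K\ge2$ stationary spells in $T\ge nK$ dates, and that the best and the worst expected payoff always differ by at least $\gamma\in[0,1/4]$. The case $\gamma=0$ places no restriction on payoffs. For rules tuned to $K$, $T$ and $\gamma$, the least worst-case regret is as follows, up to logarithmic factors.

| Class of rules | Regret |
|---|---|
| Unrestricted (Auer et al. (2002)) | at most $\sqrt{KT}$ |
| Absolutely expedient | $\min\{K^{1/3}T^{2/3},\sqrt{KT/\gamma}\}$ |
| Monotone, $n\ge3$ | $K^{1/3}T^{2/3}$ |

The last two lines are our results. They show that a single change makes absolute expediency cost a power of $T$, however much the decision maker remembers. They also show that this cost arises only when *all* strategies can be nearly tied, whereas a monotone rule already suffers from a near tie between the best two. Cross-positive effects are therefore worth a power of $T$. The rule which exploits them switches between formulas at thresholds, so it is not continuous in its state.

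Section 2 sets out the model and Section 3 proves the lower bounds. Sections 4 and 5 construct rules which match them. Earlier work is discussed in Section 6, and open questions in Section 7. One calculation is left to the Appendix.

## 2 A Model of Learning in Changing Environments

The strategy set is $S=\{s_1,\dots,s_n\}$, with $n\ge2$. An *environment* assigns to each strategy a payoff distribution on $[0,1]$. We write $\pi$ for the vector of expected payoffs and $S^*$ for the set of best strategies.

A *rule* consists of a state space, an initial state, a behaviour function $b$ and a transition function $\Lambda$. In state $v$ the decision maker draws a strategy $s_i$ from $\sigma=b(v)$, observes only its payoff $x$, and moves to state $\Lambda(v,s_i,x)$. The state may record the entire history. Given a state and an environment, let $f(s_i)$ be the expected change in the probability of $s_i$. Put $f(S^*)=\sum_{s_i\in S^*}f(s_i)$ and $g=\sum_if(s_i)\pi_i$.

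**Definition 1** *A rule is* absolutely expedient *(resp.* monotone*) if, at every state which can be reached, $\sigma$ has full support and $g>0$ (resp. $f(S^*)>0$) in every environment with $S^*\ne S$.*

This is Definition 9 of BMS, with their full support assumption maintained at all dates. (We use the numbering of the 2001 version.) Without that assumption, every rule which plays only pure strategies would qualify vacuously. We do not impose their Assumption 3, which asks for continuity in the state.

Throughout, $K\ge2$ and $T\ge nK$.

**Definition 2** *A $(K,\gamma)$-scenario is a deterministic sequence of environments for the dates $1,\dots,T$ such that:*

*(i) the dates can be divided into at most $K$ intervals, called* spells, *on each of which the environment is constant;*

*(ii) $\max_i\pi_{t,i}-\min_i\pi_{t,i}\ge\gamma$ at every date $t$.*

Payoffs are drawn independently across dates. The decision maker is not told when a spell ends, nor which strategy is the worst.

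**Definition 3** *The* regret *of a rule in a scenario is $\sum_{t=1}^T\mathbb E[\max_i\pi_{t,i}-\sigma_t\cdot\pi_t]$.*

A rule may depend on $n,K,T$ and $\gamma$. Note that $\gamma$ restricts only the scenarios in which regret is measured. Definition 1 must still hold in all environments.

## 3 Lower Bounds

**Proposition 1** *Let $0\le\gamma\le1/4$. Every absolutely expedient rule has, in some $(K,\gamma)$-scenario, regret at least*
$$\tfrac1{204}\min\Big\{(nK)^{1/3}T^{2/3},\ \sqrt{nKT/\gamma}\Big\}.$$

**Proposition 2** *Let $n\ge3$. Every monotone rule has, in some $(K,1/2)$-scenario, regret at least $\frac1{204}(nK)^{1/3}T^{2/3}$.*

The reason is the same in both cases. While $s_1$ is far better than its rivals, a good rule must almost abandon them. Suppose that they then become nearly as good as $s_1$. The decision maker may notice this quickly. But he is not allowed to sample them more often on average, because they might still be slightly worse than $s_1$. He therefore takes a long time to discover that one of them is slightly better.

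To make this precise, call the strategies in some set $J\subseteq S\setminus\{s_1\}$ *challengers*, where $|J|\ge n/3$. We use the following environments, all with payoffs in $\{0,1\}$ and with $\pi_1=1/2$.

- In $F$, all other strategies have expected payoff $0$.
- In $G_0$, the challengers have expected payoff $1/2-\varepsilon$, and any remaining strategies have expected payoff $0$.
- For $s_j\in J$, the environment $G_j$ is obtained from $G_0$ by raising $\pi_j$ to $1/2+\varepsilon$.

Let $W=\lfloor T/K\rfloor\ge n$ and $\varepsilon_0=\frac14(n/W)^{1/3}$.

**Lemma 1** *Let $\varepsilon_0\le\varepsilon\le1/4$. Suppose that $f(s_1)\ge0$ in $F$ and in $G_0$ at every reachable state. Then some sequence of the above environments with at most $K$ spells gives regret at least $\frac1{204}\sqrt{nKT/\varepsilon}$.*

**Proof:** We construct $\lfloor K/2\rfloor$ cycles, one after another. Each consists of $W$ dates of $F$, followed by $W$ dates of $G_0$ or of some $G_j$. The last spell is extended to date $T$.

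Suppose that the earlier cycles have been fixed. Let $p$ be the expected value of $1-\sigma_1$ at the first date of the second half of the current cycle. Since $f(s_1)\ge0$ in $F$, the regret in the first half is at least $pW/2$.

Put $L=\frac18\sqrt{nW/\varepsilon^3}$ and $\ell=\lceil L\rceil$. The bounds on $\varepsilon$ give $1\le L\le W$, and hence $\ell\le\min\{2L,W\}$. Consider the first $\ell$ dates of the second half. Under $G_0$ the expected value of $1-\sigma_1$ remains at most $p$. Some challenger $s_j$ is therefore played at most $3p\ell/n$ times in expectation.

Compare the laws, under $G_0$ and under $G_j$, of the history up to the end of these $\ell$ dates. Each play of $s_j$ contributes relative entropy
$$2\varepsilon\log\frac{1+2\varepsilon}{1-2\varepsilon}\le16\varepsilon^2 .$$
By the chain rule, the relative entropy of the first law with respect to the second is at most $48\varepsilon^2p\ell/n$.

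If $48\varepsilon^2p\ell/n>1/2$, the regret in the first half is at least
$$\frac{nW}{384\,\varepsilon^2L}=\frac1{48}\sqrt{nW/\varepsilon}.$$

Otherwise, by Pinsker's inequality, the two laws are within total variation distance $1/2$. Let $N_1$ count the plays of $s_1$ at the $\ell$ dates. The regret at these dates is at least $\varepsilon\,\mathbb E_0[\ell-N_1]$ under $G_0$, and at least $\varepsilon\,\mathbb E_j[N_1]$ under $G_j$. These numbers add up to at least $\varepsilon\ell/2$. One of them is thus at least $\varepsilon L/4=\frac1{32}\sqrt{nW/\varepsilon}$, and we choose the corresponding environment.

Every cycle now costs at least $\frac1{48}\sqrt{nW/\varepsilon}$. The claim follows from $\lfloor K/2\rfloor\ge K/3$ and $W\ge T/(2K)$.

Q.E.D.

**Proof of Propositions 1 and 2:** Since $\varepsilon_0\le(nK/T)^{1/3}$, we have $\sqrt{nKT/\varepsilon_0}\ge(nK)^{1/3}T^{2/3}$.

For Proposition 1 take $J=\{s_2,\dots,s_n\}$ and $\varepsilon=\max\{\varepsilon_0,\gamma\}$. In $F$ and $G_0$ the expected payoff is an increasing affine function of $\sigma_1$. Absolute expediency therefore gives $f(s_1)>0$. In every environment used, the best and worst expected payoffs differ by at least $\varepsilon\ge\gamma$.

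For Proposition 2 take $J=\{s_2,\dots,s_{n-1}\}$ and $\varepsilon=\varepsilon_0$. In $F$ and $G_0$ the only best strategy is $s_1$, so monotonicity gives $f(s_1)>0$. At all dates $\pi_1-\pi_n=1/2$.

Q.E.D.

## 4 A Monotone Rule

Let $U=(1/n,\dots,1/n)$. Both of our constructions are built on a mixed strategy of the form
$$zU+(1-z)y,$$
where $y$ is a probability vector. We call $z$ the *reserve*.

Put $\hat x_i=x/\sigma_i$ if $s_i$ is played and pays $x$, and $\hat x_i=0$ if $s_i$ is not played. Write $\mathbb E_t$ for expectation given the history before date $t$. For any vector $h$ determined by that history,
$$\mathbb E_t[h\cdot\hat x]=h\cdot\pi,\qquad \mathbb E_t[(h\cdot\hat x)^2]\le\|h\|^2:=\sum_i h_i^2/\sigma_i. \tag{1}$$

We use two operations.

- A *Cross step* with rate $\eta$ multiplies each $y_i$ by $1+\eta(\hat x_i-y\cdot\hat x)$ and leaves $z$ unchanged.
- A *release* of size $\nu$ replaces $y$ by $(1-\nu)y+\nu U$ and $z$ by $(z-\nu)/(1-\nu)$.

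A Cross step changes $y_i$ by $\eta y_i(\pi_i-y\cdot\pi)$ in expectation. If $S^*\ne S$, $\eta>0$ and $y$ has full support, it raises both the expected payoff and the expected probability of $S^*$. A release does not change $zU+(1-z)y$ at all. If $\nu\le z$, it lowers the reserve by at most $\nu$, and afterwards $y_i\ge\nu/n$ for every $i$.

We describe our rules up to date $T$. Afterwards they follow Cross' (1973) rule with half its usual step size. That rule has both properties of Definition 1, and we also use it whenever a claimed regret bound exceeds $T$.

Within a spell, $*$ denotes the index of a fixed best strategy, and $r=\pi_*-y\cdot\pi$. We shall often use the inequality $\log(1+v)\ge v-v^2$, valid for $|v|\le1/2$.

**Proposition 3** *There is a rule which is monotone and absolutely expedient, and whose regret in every $(K,0)$-scenario is at most $8(nK\log T)^{1/3}T^{2/3}$.*

**Proof:** Let $\kappa=(nK\log T/T)^{1/3}$. We may assume that $\kappa\le1/4$. Start from $y=U$ and $z=2\kappa$, and play $\sigma=zU+(1-z)y$. At each date make a Cross step with $\eta=\kappa^2/n$, followed by a release with $\nu=\kappa/T$.

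The reserve stays in $[\kappa,2\kappa]$, so $\sigma_i\ge\kappa/n+y_i/2$. Hence $|\eta(\hat x_i-y\cdot\hat x)|\le\kappa$, and $y$ remains a strictly positive probability vector. By the remarks above, the rule has both properties.

By (1), the Cross step raises $\log y_*$ in expectation by at least
$$\eta r-\eta^2\big(1/\sigma_*+\|y\|^2\big). \tag{2}$$
Here this is at least $\eta r-2\eta\kappa$. The release lowers $\log y_*$ by at most $2\nu$. Over a whole spell, $\log y_*$ can rise by at most $\log(n/\nu)\le3\log T$. Summing over dates and spells gives
$$\sum_t\mathbb E r_t\le\frac{3K\log T+2\kappa}{\eta}+2\kappa T\le6\kappa T .$$
The reserve adds at most $2\kappa T$ to the regret.

Q.E.D.

## 5 A Cross-Positive Rule

**Proposition 4** *For every $n$ there is a constant $C_n$ with the following property. For all $K$, $T$ and $0<\gamma\le1$, some absolutely expedient rule has regret at most $C_n\sqrt{KT/\gamma}\,\log T$ in every $(K,\gamma)$-scenario.*

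The rule of Section 4 is held back by the term $\eta^2/\sigma_*$ in (2). A release of order $\eta^2$ at each date would offset this term, but would soon exhaust the reserve. We therefore need to rebuild the reserve without lowering the expected payoff in any environment.

The uniform mixture falls short of the best strategy by
$$\Gamma=\max_i\pi_i-U\cdot\pi .$$
Any two expected payoffs differ by at most $n\Gamma$. Hence $r\le n\Gamma$, and $\Gamma\ge\gamma/n$ in a $(K,\gamma)$-scenario. Probability held in the reserve thus represents a payoff gain which has been postponed. Our rule adds to the reserve when a movement of $y$ is profitable. It draws on the reserve to pay for movements towards strategies which need to be sampled.

In this section and the Appendix, $c$ and $C$ are positive constants which depend only on $n$ and may change from line to line. The constant $M$ also depends only on $n$, and is chosen sufficiently large. Neither $c$ nor $C$ depends on $M$. Put
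$$q=\sqrt{K/(\gamma T)}\ge T^{-1/2},\qquad \bar z=M^2q\log T .$$
If $\bar z>1/4$, the bound in Proposition 4 exceeds $T$ as soon as $C_n\ge4M^2$. We therefore assume $\bar z\le1/4$. Then $q\le1/(4M^2)$, and in particular $nq\le1/8$.

### 5.1 Estimating payoffs

We twice use the fixed share method of Herbster and Warmuth (1998).

**Lemma 2** *Let $w_1$ be uniform on $m$ indices, let $\phi_t(j)>0$, and put*
$$w_{t+1}(j)=\Big(1-\frac1T\Big)\frac{w_t(j)\phi_t(j)}{w_t\cdot\phi_t}+\frac1{mT}.$$
*For every index $j$ and every interval $I\subseteq\{1,\dots,T\}$,*
$$\sum_{t\in I}\log\frac{\phi_t(j)}{w_t\cdot\phi_t}\le\log(mT)+2 .$$

**Proof:** Each summand is at most $\log w_{t+1}(j)-\log w_t(j)-\log(1-1/T)$. All weights lie in $[1/(mT),1]$, and $-T\log(1-1/T)\le2$.

Q.E.D.

For each strategy $s_i$ the rule keeps such weights on the grid $\{0,1/T,\dots,1\}$. It uses $\phi_t(a)=\exp(-(a-x_t)^2/2)$ when $s_i$ is played, and $\phi_t=1$ otherwise. The estimate $\hat\pi_i$ is the weighted mean of the grid. Define
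$$\hat\Gamma=\max_i\hat\pi_i-U\cdot\hat\pi,\qquad e^2=\sum_i\sigma_i(\hat\pi_i-\pi_i)^2 .$$

The function $\phi_t$ is concave on $[0,1]$, so $w_t\cdot\phi_t\le\phi_t(\hat\pi_i)$. By Lemma 2, the sum of $(\hat\pi_i-x_t)^2-(a-x_t)^2$ over the plays of $s_i$ in a spell is at most $C\log T$. Choose $a$ within $1/T$ of $\pi_i$, take expectations, and sum over $i$. For every spell $I$ this gives
$$\sum_{t\in I}\mathbb E\,e_t^2\le C\log T. \tag{3}$$

### 5.2 The rule

The decision maker plays
$$\sigma=\Big(1-\frac1T\Big)\big[zU+(1-z)y\big]+\frac1T\,p .$$
Initially $z=\bar z$ and $y=p=U$. The probability vector $p$ serves only to make $g$ strictly positive. At each date $p_i$ is multiplied by $1+(\hat x_i-p\cdot\hat x)/(2T)$. It stays positive because $p\cdot\hat x\le T$.

The update of $(z,y)$ depends on the reserve.

- If $z>\bar z$, the date is a *spending date*. The rule makes a Cross step with rate $q\hat\Gamma$, followed by a release of size $Mq^2\hat\Gamma^2+T^{-2}$.
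- If $z\le\bar z$, the date is a *rebuilding date*. The rule makes an *exchange*, followed by a release of size $T^{-2}$.

To define the exchange, let $u=(y-U)\cdot\hat\pi\le\hat\Gamma$. We choose a vector $\alpha$ and a probability vector $y^+$ as follows.

*Case 1: $u\ge\hat\Gamma/2$.* Put
$$\alpha_i=\frac{y_i(\hat\pi_i-y\cdot\hat\pi)+qu}{y_i+q},\qquad y^+=y .$$
This is the replicator direction, with a bonus for rarely played strategies.

*Case 2: $u<\hat\Gamma/2$.* Let $N=\{i:\hat\pi_i\ge\max_j\hat\pi_j-\hat\Gamma/4\}$ and $y(N)=\sum_{i\in N}y_i$. Put $\alpha_i=\hat\Gamma$ and $y_i^+=y_i/y(N)$ for $i\in N$. Put $\alpha_i=y_i^+=0$ for $i\notin N$.

In both cases set
$$\beta_i=\alpha_i-y\cdot\alpha,\qquad \xi=(y^+-U)\cdot\hat x,\qquad \chi=\sum_iy_i\beta_i\hat x_i,\qquad D_i=\beta_i\xi-\chi .$$
The exchange multiplies each $(1-z)y_i$ by $1+\lambda D_i$, where $\lambda=q\theta$ and $\theta\in(0,1)$ is defined next. Since $y\cdot\beta=0$, the new values are
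$$1-z'=(1-z)(1-\lambda\chi),\qquad y_i'=y_i\,\frac{1+\lambda D_i}{1-\lambda\chi}. \tag{4}$$

The factor $\theta$ slows the exchanges down when they have recently done badly. Define their *score* by
$$X=\chi+q\xi\sum_i\beta_i-q^2\sum_iD_i^2$$
at rebuilding dates, and by $X=0$ at spending dates. The rule keeps weights as in Lemma 2 on two indices, with factors $1+X/M$ and $1$. The current weight of the first index is $\theta$.

All these operations are well defined as long as $\bar z/4\le z\le2\bar z$. Indeed, for large $M$ we then have
$$\sigma_i\ge Mq+y_i/4. \tag{5}$$
Consequently,
$$|\beta_i|,\ |\chi|\le C\hat\Gamma,\qquad |\xi|,\ \|y^+-U\|^2\le\frac1{Mq},\qquad q|D_i|\le\frac CM,\qquad |X|\le C. \tag{6}$$
Thus $|\lambda\chi|$, $|\lambda D_i|$ and $|X|/M$ are at most $1/2$. The factors in a Cross step are within $1/M$ of one. Every release has size at most $2q\le z$. Finally, $y_i\ge1/(nT^2)$ at the start of each date.

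Applying Lemma 2 to each of the two indices gives, for every interval $I$,
$$\sum_{t\in I}\theta_tX_t\ge-CM\log T, \tag{7}$$
$$\sum_{t\in I}(1-\theta_t)\big(X_t-2X_t^2/M\big)\le CM\log T. \tag{8}$$
For (7) we have used $\log(1+v)\le v$. For (8) we have used
$$\log\frac{1+v}{1+\theta v}=\int_\theta^1\frac{v\,d\tau}{1+\tau v}\ge(1-\theta)(v-2v^2)\qquad(|v|\le1/2).$$

### 5.3 Properties of the rule

The next two lemmas do not depend on the estimates being any good.

**Lemma 3** *After every history of length at most $T$ we have $\bar z/4\le z\le2\bar z$.*

**Proof:** We argue by induction, so (5), (6) and (7) are available before the current date $t$. At each earlier date $z$ changed by at most $Cq$, and it could rise only if $z\le\bar z$. Hence $z_t\le\bar z+Cq\le2\bar z$.

For the lower bound, consider
$$\Psi=-\log(1-z)+q\sum_i\log y_i .$$
By (4), an exchange changes $\Psi$ by
$$\begin{aligned}-(1+nq)\log(1-\lambda\chi)+q\sum_i\log(1+\lambda D_i)&\ge(1+nq)\lambda\chi+q\sum_i(\lambda D_i-\lambda^2D_i^2)\\&\ge q\theta X .\end{aligned}$$
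The release which follows lowers $\Psi$ by at most $4T^{-2}$.

Suppose that $z_t\le\bar z$. Let $t_0\le t$ be the first date of the current run of dates with $z\le\bar z$. Then $z_{t_0}\ge\bar z-Cq$, and the lower bound on $y$ gives $\Psi_{t_0}\ge\bar z-Cq\log T$. The dates $t_0,\dots,t-1$ are all rebuilding dates. By (7),
$$2z_t\ge-\log(1-z_t)\ge\Psi_t\ge\bar z-CMq\log T .$$
For large $M$ the last expression is at least $\bar z/2$.

Q.E.D.

**Lemma 4** *The rule is absolutely expedient.*

**Proof:** Fix a reachable state and any environment with $S^*\ne S$. Full support follows from (5). Releases do not affect $\sigma$. A Cross step contributes a non-negative amount to $g$, and the update of $p$ contributes a strictly positive amount.

An exchange changes the $i$-th coordinate of $zU+(1-z)y$ by
$$(1-z)\lambda\big[y_i\beta_i\xi-(y_i-1/n)\chi\big].$$
By (1), its contribution to $g$ is a positive multiple of
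$$\Big(\sum_iy_i\beta_i\pi_i\Big)\big((y^+-y)\cdot\pi\big).$$
In Case 1 this is zero. In Case 2 we have $y_i\beta_i=\hat\Gamma y(N)(y_i^+-y_i)$, so it is a non-negative multiple of a square.

Q.E.D.

The proof shows where the cross-positive effects come from. In Case 1, the matrix which maps $\hat x$ to the effect of the exchange is antisymmetric. If, through the exchange, a success of $s_i$ lowers the probability of $s_j$, then a success of $s_j$ raises the probability of $s_i$.

The last lemma says that a large loss $r$ leads either to growth of $y_*$ or to a high expected score. Put $H=q^2\Gamma^2+e^2$, and let $\Delta$ denote the change over one date.

**Lemma 5** *For large $M$ the following inequalities hold.*

*(a) At a spending date, $\ \mathbb E_t\Delta\log y_*\ge cq\Gamma r-CMH-2T^{-2}$.*

*(b) At a rebuilding date, $\ \mathbb E_t\Delta\log y_*\ge\theta(cq\Gamma r-CMH)-2T^{-2}$.*

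*(c) At a rebuilding date, $\ \mathbb E_t[X-2X^2/M]\ge cq\Gamma r-CMH$.*

The proof is in the Appendix.

**Proof of Proposition 4:** Fix a spell $I$. Add up (a) over its spending dates. Over its rebuilding dates, add up (b) and $1-\theta$ times (c). The total rise in $\log y_*$ is at most $\log(nT^2)$, and the terms involving $X$ are bounded by (8). Taking expectations, we obtain
$$\sum_{t\in I}\mathbb E\big[cq\Gamma r_t-CMH_t\big]\le CM\log T .$$
Using (3) and $\gamma/n\le\Gamma\le1$, it follows that
$$\sum_{t\in I}\mathbb E r_t\le CM\Big(\frac{\log T}{q\gamma}+q|I|\Big).$$
By Lemma 3, the loss at date $t$ is at most $r_t+z_t+1/T\le r_t+3\bar z$. Summing over spells, the regret is at most
$$CM\Big(\frac{K\log T}{q\gamma}+qT\Big)+3M^2qT\log T .$$
Since $K/(q\gamma)=qT=\sqrt{KT/\gamma}$, this and Lemma 4 prove the result.

Q.E.D.

Propositions 1 to 4 together give the rates announced in the Introduction.

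**Corollary 1** *Fix $n$, and let $K\ge2$, $T\ge nK$ and $0\le\gamma\le1/4$. Up to a factor $O(\log T)$, the least worst-case regret of absolutely expedient rules over $(K,\gamma)$-scenarios is $\min\{K^{1/3}T^{2/3},\sqrt{KT/\gamma}\}$. If $n\ge3$, that of monotone rules is $K^{1/3}T^{2/3}$.*

**Corollary 2** *Consider two strategies, at most one change, and environments whose best expected payoff is at least $1/2$. Every absolutely expedient rule has worst-case regret $\Omega(T^{2/3})$. If a third strategy which always pays zero is added, some absolutely expedient rule tuned to $T$ has worst-case regret $O(\sqrt T\log T)$. Every monotone rule still has worst-case regret $\Omega(T^{2/3})$.*

**Proof:** The environments used for Proposition 1 with $n=2$, and for Proposition 2 with $n=3$, are of the kind described. Once the third strategy is present, Proposition 4 applies with $\gamma=1/2$.

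Q.E.D.

## 6 Related Literature

Absolute expediency originates in the theory of learning automata (Lakshmivarahan and Thathachar (1973)). It is well recognised there that the usual schemes of this kind follow changes poorly. Lam and Mukhopadhyay (1996), for example, reinitialise such a scheme when a change is detected. Proposition 1 limits what any remedy can achieve if it preserves absolute expediency. The distinction between monotone and cross-positive rules is due to BMS.

In the bandit literature, Auer et al. (2002, Corollary 8.3) give a rule whose expected payoff falls short of that of any strategy sequence with fewer than $K$ switches by $O(\sqrt{nKT\log(nT)})$. Garivier and Moulines (2011) and Wei, Hong and Lu (2016) prove lower bounds of order $\sqrt T$ and $\sqrt{KT}$ for all rules. To our knowledge, no larger power of $T$ was known for the class of absolutely expedient rules. Lemma 1 follows these papers in alternating between spells in which exploration is wasted and spells in which it is needed. The exponent $2/3$ arises because an expedient rule cannot resume exploration even after it has seen a change.

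The Cross step with a fixed reserve is essentially the algorithm WSU-UX of Freeman et al. (2020). They bound its regret against the best *fixed* strategy by a term of order $T^{2/3}$. Proposition 3 adapts their argument, using releases to obtain the effect of fixed share without moving any probability. Mortazavi, Lin and Mehta (2024) prove a matching lower bound for WSU-UX, which concerns that algorithm alone.

Zimmert and Marinov (2024) show that other affine updates do better against a fixed strategy. Their algorithm LB-Prod has regret $O(\sqrt{nT\log T})$, and its expected motion shows that it is monotone. There is thus no polynomial cost of monotonicity when $K=1$. The cost appears with the first change.

The idea of paying for exploration out of gains from exploitation is familiar from the work of Kremer, Mansour and Perry (2014) on incentives to explore. There the constraint is evaluated under a prior. The exchange of Section 5 has to respect it at every state and in every environment.

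## 7 Conclusion

Changing environments were the reason given for studying rules which improve from each date to the next. We have found that in such environments the requirement raises regret by a power of the horizon. When the best and worst strategies remain a fixed distance apart, absolutely expedient rules can avoid this cost. With three or more strategies, monotone rules cannot.

We have not determined the logarithmic factors, or the best dependence on $n$ in Proposition 4. Our rules are also tuned to $K$ and $T$, and the second one to $\gamma$. Whether the same rates can be reached without this information remains open.

## 8 Appendix: Proof of Lemma 5

Put $\omega=y_*+q\le2$ and $\delta=\max_i|\hat\pi_i-\pi_i|$. By (5),
$$\sigma_*\ge\omega/4,\qquad \|y\|^2\le4,\qquad q\delta^2\le e^2 .$$
Also $|\hat\Gamma-\Gamma|\le2\delta$, and therefore $q^2\hat\Gamma^2\le CH$. The Cauchy–Schwarz inequality gives $|h\cdot(\hat\pi-\pi)|\le\|h\|e$ for every $h$.

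Call a date *accurate* if $\delta\le\Gamma/20$. At an accurate date $0.9\Gamma\le\hat\Gamma\le1.1\Gamma$. At any other date $\Gamma$, $\hat\Gamma$ and $r$ are at most $C\delta$, so that
$$q(\Gamma+\hat\Gamma+r)^2\le Ce^2. \tag{9}$$

*Step 1: Proof of (a).* Let $\eta=q\hat\Gamma$. By (2), the Cross step raises $\log y_*$ in expectation by at least $\eta r-12\eta^2/\omega$. After this step $y_*$ is at most $2\omega$. The release, of size $\nu=M\eta^2+T^{-2}$, therefore multiplies it by at least
$$(1-\nu)\Big(1+\frac{M\eta^2}{2n\omega}\Big).$$
The fraction is at most one, so the release adds at least $M\eta^2/(4n\omega)-2\nu$ to $\log y_*$. For $M\ge48n$ we obtain
$$\mathbb E_t\Delta\log y_*\ge q\hat\Gamma r-2Mq^2\hat\Gamma^2-2T^{-2}.$$
This gives (a) at accurate dates. At other dates it gives (a) by (9).

*Step 2: At an accurate rebuilding date,*
$$\beta_*\ge c\Big(r+\frac{q\Gamma}\omega\Big)-C\Big(q\Gamma+\frac e{\sqrt\omega}\Big). \tag{10}$$

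In Case 1 we have $\sum_i(y_i+q)\alpha_i=nqu$. Whether or not the date is accurate, it follows that
$$|y\cdot\alpha|=\Big|nqu-q\sum_i\alpha_i\Big|\le Cq\hat\Gamma. \tag{11}$$
Next, $\hat\pi_*-y\cdot\hat\pi$ differs from $r$ by at most $e/\sqrt{\sigma_*}+\|y\|e\le Ce/\sqrt\omega$. Thus
$$\alpha_*\ge\frac{y_*r+qu}{\omega}-\frac{Ce}{\sqrt\omega}.$$
Since $u\ge\hat\Gamma/2\ge c(r+\Gamma)$, this and (11) give (10).

In Case 2 we have $*\in N$, because $2\delta\le\hat\Gamma/4$. Moreover,
$$\hat\Gamma/2<\max_i\hat\pi_i-y\cdot\hat\pi\le\hat\Gamma/4+n\hat\Gamma(1-y(N)).$$
Hence $\beta_*=\hat\Gamma(1-y(N))\ge\hat\Gamma/(4n)$. This gives (10), since $r\le n\Gamma$ and $q\le\omega$.

*Step 3: Proof of (b).* By (4), the exchange raises $\log y_*$ by at least $\lambda\beta_*\xi-\lambda^2D_*^2$. By (1) and (6), $\mathbb E_tD_*^2\le2\beta_*^2/(Mq)+C\hat\Gamma^2$. Since $\lambda^2\le\theta q^2$, the expected rise is at least
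$$\theta\big[q\beta_*A-CH\big],\qquad\text{where }A=(y^+-U)\cdot\pi-2\beta_*/M .$$

If the date is not accurate, (9) shows that $|q\beta_*A|$ and $q\Gamma r$ are both at most $Ce^2$, which is enough.

Suppose that the date is accurate. In both cases $(y^+-U)\cdot\hat\pi\ge\hat\Gamma/2$, and hence $\Gamma/3\le(y^+-U)\cdot\pi\le\Gamma$. Since $|\beta_*|\le C\Gamma$, we have $\Gamma/4\le A\le2\Gamma$ for large $M$. Multiplying (10) by $qA$ gives
$$q\beta_*A\ge cq\Gamma r+c\,\frac{q^2\Gamma^2}{\omega}-Cq^2\Gamma^2-C\,\frac{q\Gamma e}{\sqrt\omega}\ge cq\Gamma r-CH .$$
The last step completes the square in $q\Gamma/\sqrt\omega$. The release lowers $\log y_*$ by at most $2T^{-2}$, and (b) follows.

*Step 4: Proof of (c).* Let $Q=\sum_i(y_i+q)\alpha_i^2$. Since $(y\cdot\alpha)^2\le Q$ and $\sum_i(y_i+q)\le2$,
$$\sum_i(y_i+q)\beta_i^2\le6Q. \tag{12}$$
Write $X=h\cdot\hat x-Y$, where
$$h_i=y_i\beta_i+q\Big(\sum_j\beta_j\Big)(y_i^+-1/n),\qquad Y=q^2\sum_iD_i^2 .$$
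From (1), (5), (6) and (12) we get $\|h\|^2\le CQ$, $\ \mathbb E_tY\le CQ/M$ and $0\le Y\le C$. Hence $\mathbb E_tX^2\le CQ$.

We first evaluate $h$ at the estimates. In Case 1, using $y\cdot\beta=0$ and (11),
$$h\cdot\hat\pi=\sum_i\beta_i(y_i+q)\alpha_i=Q-(y\cdot\alpha)nqu\ge Q-CH .$$
In Case 2 we have $(y^+-y)\cdot\hat\pi\ge\hat\Gamma/4$ and $\frac34\hat\Gamma\le(y^+-U)\cdot\hat\pi\le\hat\Gamma$. Also $\sum_j\beta_j=\hat\Gamma(|N|-ny(N))$ and $Q=\hat\Gamma^2(y(N)+q|N|)$. Since $nq\le1/8$,
$$h\cdot\hat\pi\ge\hat\Gamma^2\Big[\tfrac14y(N)+\tfrac34q|N|-nq\,y(N)\Big]\ge Q/8 .$$

Replacing $\hat\pi$ by $\pi$ costs at most $\|h\|e\le\|h\|^2/M+Me^2$. In both cases, for large $M$,
$$\mathbb E_t[X-2X^2/M]\ge Q/8-CQ/M-CMH\ge Q/16-CMH .$$

It remains to show that $q\Gamma r\le C(Q+H)$. If the date is not accurate, this follows from (9). If it is accurate, multiply (10) by $\sqrt\omega$. By (12), $\sqrt\omega\,\beta_*\le\sqrt{6Q}$, while $r\sqrt\omega+q\Gamma/\sqrt\omega\ge2\sqrt{q\Gamma r}$. Therefore
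$$\sqrt{q\Gamma r}\le C\big(\sqrt Q+q\Gamma+e\big).$$
Squaring completes the proof.

Q.E.D.
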